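\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\imin}{i_{\text{min}}}

\title{The Runtime of FastAMI --- a Short Proof via the Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Adjusted Mutual Information (AMI) is a standard score for the agreement of two clusterings, but its correction for chance is costly to evaluate. FastAMI estimates this correction by sampling. Its authors state that precision $p$ takes $\mathcal{O}(RC/p^2)$ samples in expectation, for clusterings of $N$ points into $R$ and $C$ clusters. We give a short, elementary proof: a sample has second moment at most $RC/N$, and Wald's identity turns this into a bound on the stopping time. The proof needs no central limit theorem and no bounds on the range of the samples. It also closes two gaps in the original argument and improves the leading term by a factor of $N$.
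\end{abstract}

\section{Introduction}

The \textit{mutual information} measures how much one clustering of a dataset reveals about another. Since even unrelated clusterings share some information, the \textit{Adjusted Mutual Information} (AMI) subtracts the \textit{expected mutual information} (EMI) under random permutations \citep{vinh2010}. For $N$ data points, grouped once into $R$ and once into $C$ clusters, the exact EMI costs $\mathcal{O}(\max(R,C)N)$ operations \citep{romano2014}. \citet{lazarenko2021} reach $\mathcal{O}(RC)$ by averaging over transpositions only, which changes the quantity being computed.

FastAMI, due to \citet{klede2023}, keeps the original quantity and averages random samples until the estimated error meets a precision $p$. Theorem 1 of that paper bounds the expected number of samples by $\mathcal{O}(RC/p^2)$. Its proof, the only earlier one we know of, has four steps. It derives a sample size from the central limit theorem, bounds the variance by the inequality of \citet{bhatia2000}, estimates the range of a sample, and treats absolute and relative errors separately. Two of these steps have gaps. The first replaces the random stopping time by a deterministic large-sample approximation. The third takes the samples to be nonnegative, which they need not be (Section \ref{sec:example}).

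We replace the four steps with two. The sampler weights an overlap of size $n$ by a factor proportional to $n$, and with this weight a squared logarithm is at most a squared deviation. A hypergeometric variance therefore bounds the second moment of a sample. We then take expectations in the stopping rule itself. The result is the explicit bound $\imin+1+RC/(Np^2)$, where $\imin$ is the prescribed minimum number of samples.

\section{Background and Related Work}

Fix two clusterings of $N\geq 2$ points, with lists of positive cluster sizes $A=(a_1,\dots,a_R)$ and $B=(b_1,\dots,b_C)$. In the \textit{random permutation model}, the points of one clustering are shuffled uniformly. The overlap $n$ of two clusters of sizes $a$ and $b$ is then hypergeometric,
\begin{equation}
  P\{n|a,b,N\}=\binom{b}{n}\binom{N-b}{a-n}\Big/\binom{N}{a}.
\end{equation}
This distribution has mean $\mu\coloneqq ab/N$, and the textbook formula for its variance reads
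\begin{equation}
  \sum_{n\geq 0}(n-\mu)^2\,P\{n|a,b,N\}=\mu\cdot\frac{N-a}{N}\cdot\frac{N-b}{N-1}\leq\mu.\label{eq:variance}
\end{equation}
With natural logarithms, the EMI is
\begin{equation}
  \E\{I|A,B\}=\sum_{i=1}^R\sum_{j=1}^C\sum_{n\geq 1}\frac{n}{N}\log\left(\frac{Nn}{a_ib_j}\right)P\{n|a_i,b_j,N\}.\label{eq:emi}
\end{equation}

\citet{vinh2010} used hypergeometric moments to bound the EMI itself, and our first step is a second-moment counterpart of their estimate. It relies on the classical inequality between the geometric and the logarithmic mean \citep[see][]{carlson1972},
\begin{equation}
  xy\log^2(x/y)\leq(x-y)^2\qquad\text{for }x,y>0,\label{eq:logmean}
\end{equation}
which is $s^2\leq\sinh^2 s$ at $s=\frac12\log(x/y)$.

Sampling until the empirical standard error is small is the fixed-width procedure of \citet{chow1965}. For normal data, \citet{simons1968} bounded its expected excess over the sample size for known variance. Our second step, which combines truncation, the identity of \citet{wald1944}, and convexity, is a standard technique in sequential analysis; \citet{chen2015} develops general bounds of this kind. We write the step out in full. What we add is the second-moment bound that makes this technique effective for FastAMI.

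\section{Method}

We first specify the estimator and then bound the number of samples it draws.

\subsection{The Monte Carlo Estimator}

Algorithm \ref{alg:fastami} restates Algorithm 1 of \citet{klede2023}. We scale the samples by $RC/N^2$, as their proof does. Their pseudocode omits this factor, but it is needed for the output to estimate the EMI, and Section \ref{sec:example} shows that the runtime claim is false without it.

\begin{algorithm}[ht]
  \caption{The EMI estimator of FastAMI. The original updates $\bar X_i$ and $M_2(i)$ in constant time by Welford's recursion; we display the values that the recursion computes.}\label{alg:fastami}
  \begin{algorithmic}
    \REQUIRE Size lists $A,B$, precision $p>0$, integer $\imin\geq 2$
    \FOR{$i=1,2,\dots$}
    \STATE Pick entries $a$ of $A$ and $b$ of $B$ uniformly and independently
    \STATE Pick $n\geq 1$ with probability $P\{n-1|a-1,b-1,N-1\}$
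    \STATE $X_i\gets\frac{RC}{N^2}\,ab\log\frac{Nn}{ab}$
    \STATE $\bar X_i\gets\frac1i\sum_{j\leq i}X_j,\quad M_2(i)\gets\sum_{j\leq i}X_j^2-i\bar X_i^2$
    \IF{$i\geq\imin$ and $M_2(i)\leq(p\max\{1,\bar X_i\})^2\,i(i-1)$}
    \RETURN $\bar X_i$
    \ENDIF
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

The samples $X_1,X_2,\dots$ are independent copies of $X=\frac{RC}{N}\,\mu\log(n/\mu)$, where $\mu=ab/N$ is now random. From $n\binom{b}{n}=b\binom{b-1}{n-1}$ and $a\binom{N}{a}=N\binom{N-1}{a-1}$ we obtain the identity on which \citet{klede2023} built the sampler,
\begin{equation}
  P\{n-1|a-1,b-1,N-1\}=\frac{n}{\mu}\,P\{n|a,b,N\}.\label{eq:bias}
\end{equation}
Comparing with Equation \ref{eq:emi} shows that $\E\{X\}$ is the EMI.

\subsection{Upper Bound to the Expected Number of Samples}

\begin{theorem}\label{thm:main}
  For any two clusterings of $N\geq 2$ points into $R$ and $C$ clusters and any $p>0$, the number $\tau$ of samples drawn by Algorithm \ref{alg:fastami} satisfies
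  \begin{equation}
    \E\{\tau\}\leq\imin+1+\frac{RC}{Np^2}.
  \end{equation}
  In particular, $\E\{\tau\}=\mathcal{O}(RC/p^2)$ for fixed $\imin$ and $p\leq 1$, uniformly in $N$ and the cluster sizes.
\end{theorem}

\begin{proof}
  Equations \ref{eq:bias}, \ref{eq:logmean}, and \ref{eq:variance}, in this order, give
  \begin{equation*}
    \E\left\{\mu^2\log^2\frac{n}{\mu}\,\Big|\,a,b\right\}
    =\sum_{n\geq 1}n\mu\log^2\left(\frac{n}{\mu}\right)P\{n|a,b,N\}
    \leq\sum_{n\geq 1}(n-\mu)^2P\{n|a,b,N\}\leq\mu.
  \end{equation*}
  The sizes $a$ and $b$ are independent with means $N/R$ and $N/C$, so $\E\{\mu\}=N/(RC)$ and
  \begin{equation}
    \E\{X^2\}\leq\left(\frac{RC}{N}\right)^2\E\{\mu\}=\frac{RC}{N}.\label{eq:moment}
  \end{equation}

  Now let $T\coloneqq\min\{\tau,k\}$ for an integer $k\geq 1$. If $T>\imin$, the precision test failed at step $T-1$, and since $\imin\geq 2$,
  \begin{equation*}
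    \sum_{i=1}^{T}X_i^2\geq M_2(T-1)>p^2(T-1)(T-2)\geq p^2\,T(T-\imin-1).
  \end{equation*}
  If $T\leq\imin$, the last expression is negative, so it is again at most the first. The event $T\geq i$ is determined by $X_1,\dots,X_{i-1}$ and hence independent of $X_i$. Taking expectations and using $\E\{T\}^2\leq\E\{T^2\}$, we get
  \begin{equation*}
    p^2\E\{T\}\left(\E\{T\}-\imin-1\right)\leq\sum_{i=1}^{k}P\{T\geq i\}\E\{X^2\}=\E\{T\}\E\{X^2\}.
  \end{equation*}
  Divide by $p^2\E\{T\}$ and insert Equation \ref{eq:moment}. The claim follows by monotone convergence as $k\to\infty$.
\end{proof}

The conventions that $\imin$ is fixed and $p$ is bounded are implicit in the original statement, because $\tau\geq\imin$ always. Theorem \ref{thm:main} thus contains that statement in full. Since $RC/N\leq\min\{R,C\}$, it even yields $\mathcal{O}(\min\{R,C\}/p^2)$ samples.

\section{Example}\label{sec:example}

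This section is not part of the proof. It supports our two remarks on the original presentation, about the sign and the scale of the samples. Take $A=B=(N-1,1)$ with $N\geq 3$, so that $RC=4$. Table \ref{tab:example} lists the distribution of the unscaled sample $Y=ab\log(Nn/(ab))$.

\begin{table}[ht]
  \centering
  \renewcommand{\arraystretch}{1.4}
  \begin{tabular}{llll}
    \toprule
    $(a,b)$ & $n$ & Probability & $Y$ \\
    \midrule
    $(1,1)$ & $1$ & $\frac14$ & $\log N$ \\
    $(1,N-1)$ or $(N-1,1)$ & $1$ & $\frac12$ & $(N-1)\log\frac{N}{N-1}\sim 1$ \\
    $(N-1,N-1)$ & $N-2$ & $\frac{N-2}{4(N-1)}$ & $(N-1)^2\log\left(1-\frac{1}{(N-1)^2}\right)\sim-1$ \\
    $(N-1,N-1)$ & $N-1$ & $\frac{1}{4(N-1)}$ & $(N-1)^2\log\frac{N}{N-1}\sim N$ \\
    \bottomrule
  \end{tabular}
  \caption{The distribution of $Y$ when each clustering separates one point from the rest. Asymptotics refer to $N\to\infty$.}\label{tab:example}
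\end{table}

\subsection{Sign of the Samples}

The value in the third row is negative. Hence zero is not a valid lower endpoint in the Bhatia--Davis inequality. Equation \ref{eq:logmean} covers overlaps above and below their mean alike, so the sign plays no role in our proof.

\subsection{Scale of the Samples}

Suppose the algorithm runs on the unscaled samples $Y_i$, with the same sequence for every $p$. It terminates because the samples are bounded. By the first two rows, $Y_1\neq Y_2$ with probability at least $1/4$. On this event $M_2(i)>0$ for all $i\geq 2$, so $\tau\to\infty$ as $p\to 0$. At termination,
\begin{equation*}
  p^2\tau\geq\frac{M_2(\tau)/(\tau-1)}{\max\{1,\bar Y_\tau\}^2}.
\end{equation*}
The table gives $\E\{Y\}\sim\frac14\log N$ and $\Var\{Y\}\sim N/4$. By the strong law of large numbers and Fatou's lemma,
\begin{equation*}
  \liminf_{p\to 0}\,p^2\E\{\tau\}\geq\frac{\Var\{Y\}}{4\max\{1,\E\{Y\}\}^2}\sim\frac{N}{\log^2N}.
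\end{equation*}
The right side is unbounded in $N$ while $RC=4$, so no bound $\mathcal{O}(RC/p^2)$ holds without the scaling.

\section{Conclusion}

The runtime guarantee of FastAMI follows from the single estimate $\E\{X^2\}\leq RC/N$ and a standard stopping argument. This proof treats the actual stopping time, is valid at every precision, and saves a factor of $N$ in the leading term. Like the original theorem, it counts samples and makes no claim about the error of the returned value, which would need a separate analysis.

\end{document}
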